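# Domain Splitting by Level Sets of Least-Squares Solutions: A Second-Order Barrier for Fixed Trial Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive-growth randomized neural network method of Dang, Wang and Jiang treats a discontinuity by cutting the domain along level sets of a preliminary least-squares solution. We determine how accurate such a cut can be. Consider a linear equation with smooth coefficients in dimension $d\ge2$, any quadratic penalty, and any space of $M$ smooth trial functions chosen independently of the solution. Suppose that the method is stable in the interior and better than first order in $h=M^{-1/d}$ on smooth solutions. We prove that, when the solution is the indicator function of a suitable smooth convex set, every threshold misclassifies a point at distance at least $ch^2$ from the interface. For function fitting and the Poisson equation on convex domains, the hypotheses hold with high probability for tanh and Gaussian networks sampled uniformly from a slowly growing box. For the same two problems on a cube, a penalized sine network attains the order $h^2$, and rescaling its output weights before the cut gives any prescribed order.

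## 1 Introduction

Randomized neural networks (RaNNs) solve a partial differential equation (PDE) by sampling the hidden parameters and computing the output weights by linear least squares. Like all linear methods, they converge slowly when the solution jumps across an unknown interface. The Kolmogorov $M$-widths in $L^2$ of indicator functions of half-spaces are at least of order $M^{-1/(2d)}$ ([13]), and the same bound holds for smooth planar domains ([3]). If the interface is known, one can place a separate network on each side ([9]).

The adaptive-growth RaNN method ([5]) finds the interface from the computation itself. It computes a preliminary solution, divides the range of that solution into intervals, and fits a new network on the preimage of each interval. The accuracy therefore depends on how closely a level set of a least-squares solution follows the jump. The analysis in [5] does not cover this step, and its refinement is listed there as future work.

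Width estimates do not answer this question, because taking a level set is nonlinear. For example, every ellipsoid is a superlevel set of a quadratic polynomial. Nonlinear reconstructions from cell averages reach arbitrary order ([4]), and upper bounds for sets extracted from neural solutions are available under margin conditions ([2]).

The closest negative results concern particular convolution kernels. Gaussian smoothing at scale $h$ displaces a curved edge by a multiple of $h^2$ times its mean curvature. This effect is familiar in edge detection ([10]) and underlies threshold dynamics ([11]). It can be cancelled by combining dilated kernels ([7, 8]), so it is not a limitation of linear approximation in general. One might therefore expect good features, or a good regularizer, to remove it.

We show that they cannot, as long as the method remains stable and accurate on smooth solutions. A general least-squares method has no convolution kernel to expand. Instead, we average over a family of interfaces so that the displacement becomes the trace of a positive operator, of which a method of rank $M$ must miss a definite part. This approach was suggested by the variational view of threshold dynamics ([6]), in which $\langle 1_\Omega,(I-S)1_\Omega\rangle$ measures perimeter for a smoothing operator $S$. We know of no earlier lower bound of this kind for arbitrary trial spaces.

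**Main contributions.** Let $d\ge2$ and $h=M^{-1/d}$. The equation is linear, and the trial space does not depend on the solution.

- Under consistency and interior stability, the worst-case distance of a misclassified point from the interface is at least $ch^2$ (Theorem 4.8). The threshold may be chosen with knowledge of the exact solution. No inverse inequality, translation invariance or bound on the weights is assumed.
- If the method is consistent and the networks satisfy derivative bounds at frequency $L$, then splitting into two subdomains and refitting leaves a worst-case $L^2$ error of at least $c(h/L)^{1/2}$ (Corollary 4.9).
- A penalized sine network attains both bounds, with $L\simeq h^{-1}$. A variant shows that consistency cannot be omitted (Example 1).
- For uniformly sampled tanh and Gaussian networks with a slowly growing parameter box, the barrier holds with high probability for function fitting and the Poisson equation on convex domains. For function fitting, one linear filter applied to the same solution gives any algebraic order (Example 2).

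Sections 2 and 3 describe the solver and the splitting. Section 4 contains the analysis, Section 5 applies it to three examples, and Section 6 discusses what remains open.

## 2 Randomized Neural Networks

This section fixes the class of methods under study.

### 2.1 Trial Spaces

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We write $\|\cdot\|_{s,D}$ for the $H^s(D)$ norm and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. A shallow RaNN with activation $\rho$ has the trial space
$$
\mathcal N=\operatorname{span}\{\rho(w_j\cdot x+b_j):1\le j\le M\}. \tag{2.1}
$$
The lower bounds allow any real subspace $\mathcal N\subset C^\infty(\overline D)$ of dimension at most $M$. They thus apply to each realization of a random network of any depth with smooth activations. We always set $h=M^{-1/d}$.

### 2.2 The Least-Squares Solution

Let $\mathcal G$ be a linear differential operator of order $\ell\ge0$ with real coefficients in $C^\infty(\overline D)$, and let $\mathcal G^*$ be its formal adjoint. The choice $\mathcal G=I$ is function fitting. Fix an open ball $U\Subset D$ at whose center the principal part of $\mathcal G$ is nonzero.

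We consider exact solutions $u$ with compact support in $U$, so the boundary data vanish. The loss is
$$
\mathcal L(v)=\|\mathcal Gv-\mathcal Gu\|_{0,D}^2+q(v),\qquad v\in\mathcal N. \tag{2.2}
$$
Here $q$ is any nonnegative quadratic form such that $\|\mathcal Gv\|_{0,D}^2+q(v)$ is positive definite on $\mathcal N$. The loss of [5] has $q(v)=\eta\|\mathcal Bv\|_{0,\Gamma}^2$ for a boundary operator $\mathcal B$ on $\Gamma\subset\partial D$. Tikhonov terms are also allowed.

Let $\{\phi_j\}$ be an orthonormal basis of $\mathcal N$ for $\|\mathcal Gv\|_{0,D}^2+q(v)$. The minimizer of (2.2) is
$$
Su=\sum_j\langle u,\mathcal G^*\mathcal G\phi_j\rangle\,\phi_j. \tag{2.3}
$$
This formula also defines the preliminary solution $v_\Omega=S1_\Omega$ for a set $\Omega\Subset U$. It is the limit of the least-squares solutions for smooth layers whose thickness tends to zero.

## 3 Domain Splitting

We describe the splitting of [5] and a filtered version of it.

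### 3.1 Splitting by Range

Given a preliminary solution $v$ and $R-1$ thresholds, the domain is cut along the corresponding level sets of $v$. For $R=2$ the subdomains are $\{v>\theta\}$ and $\{v\le\theta\}$. We measure the error of the cut by
$$
\delta_\theta(v,\Omega)=\sup\bigl\{\operatorname{dist}(x,\partial\Omega):x\in U\cap(\{v>\theta\}\,\triangle\,\Omega)\bigr\},
\qquad
\delta_*(v,\Omega)=\inf_{\theta\in\mathbb R}\delta_\theta(v,\Omega),
$$
with $\sup\emptyset=0$. A lower bound for $\delta_*$ applies to every rule for selecting the threshold.

### 3.2 Filtered Splitting

Choose a smooth nonincreasing function $m$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define $F$ by $\widehat F(\xi)=m(|\xi|)$, and put $F_H(z)=H^{-d}F(z/H)$. With $\operatorname{Si}$ the sine integral, the response of $F$ to a flat interface is the odd function
$$
P(t)=\int_{z_1<t}F\,dz-\frac12=\frac1\pi\int_{1/2}^1|m'(\xi)|\operatorname{Si}(t\xi)\,d\xi .
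$$
Hence $P(t)\simeq\min\{t,1\}$ for $t\ge0$.

Following the idea of [7, 8], we combine dilates of $F$. For an integer $k\ge0$ and $\Lambda>1$, set
$$
\sum_{i=0}^k\lambda_iX^i=\prod_{j=1}^k\frac{1-\Lambda^{1-2j}X}{1-\Lambda^{1-2j}},
\qquad F^{[k]}=\sum_{i=0}^k\lambda_iF_{\Lambda^i}.
$$
Evaluating the polynomial at $X=1$ and at $X=\Lambda^j$ gives
$$
\int F^{[k]}dz=1,\qquad \int F^{[k]}(z)|z|^jdz=0\quad\text{for odd }j\text{ with }0<j<2k. \tag{3.1}
$$
As $\Lambda\to\infty$, $\lambda_0\to1$ and the other coefficients tend to zero. We fix $\Lambda$ so large that $\sum_{i\ge1}|\lambda_i|<\lambda_0$ and
$$
P^{[k]}(t):=\sum_i\lambda_iP(t/\Lambda^i)\ge c\min\{t,1\},\qquad t\ge0. \tag{3.2}
$$
Filtered splitting convolves the preliminary solution with $F^{[k]}_H$ and cuts at the level $1/2$.

## 4 Numerical Analysis

Fix integers $n,s\ge0$. Unless stated otherwise, constants depend only on $d,\mathcal G,U,n,s$. They never depend on $M$, $\mathcal N$ or $q$.

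**Assumption 4.1 (Consistency).** The quantity
$$
\varepsilon_n=\sup\bigl\{|\langle S\varphi-\varphi,\psi\rangle|:\varphi,\psi\in C_c^\infty(U),\ \|\varphi\|_{C^n}\le1,\ \|\psi\|_{C^n}\le1\bigr\}
$$
satisfies $\varepsilon_n\le c_0h$, where $c_0>0$ is the constant in Theorem 4.7.

**Assumption 4.2 (Interior stability).** There is $C_S\ge1$ such that $\|S\varphi\|_{s,U}\le C_S\|\varphi\|_{s,U}$ for all $\varphi\in C_c^\infty(U)$.

The first assumption holds for large $M$ whenever $\varepsilon_n=o(h)$, that is, whenever the method is better than first order on smooth solutions in a weak norm. The second holds if the graph norm of the loss is equivalent to the $H^s(D)$ norm, as assumed in the convergence theorem of [5].

In this section we translate and dilate so that $U=B_5$, where $B_a=\{|x|<a\}$. For an integrable kernel $K$ supported in $\overline B_4\times\overline B_4$, define
$$
\tau(K)=\int S[K(\cdot,y)](y)\,dy .
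$$
We first construct a kernel $T$ for which $\tau(T)$ falls short of $\int T(y,y)\,dy$ by at least $ch$. We then express this deficit as an average of the values of $v_\Omega$ on $\partial\Omega$. Finally, we show that moving the evaluation points by a distance $t$ changes such an average by $O(t/h)$.

### 4.1 Trace Estimates

**Lemma 4.3.** Let $K$ be supported in $\overline B_4\times\overline B_4$.

(a) If $K\in C^{2n+2d+1}$, then $|\tau(K)-\int K(y,y)\,dy|\lesssim\varepsilon_n\|K\|_{C^{2n+2d+1}}$.

(b) Let Assumption 4.2 hold. Suppose that $K$ is smooth off the diagonal and that, for all multi-indices $\alpha,\beta$,
$$
|\partial_y^\beta\partial_z^\alpha [K(y+z,y)]|\le C_{\alpha\beta}|z|^{-1-|\alpha|}. \tag{4.1}
$$
Then $|\tau(K)|\le CC_S/h$, where $C$ also depends on finitely many $C_{\alpha\beta}$.

**Proof.** (a) For $K=\varphi(x)\psi(y)$, the difference equals $\langle S\varphi-\varphi,\psi\rangle$. Expand a general $K$ in a real Fourier series on a cube containing $U\times U$. Multiply every term by $\zeta_0(x)\zeta_0(y)$, where $\zeta_0\in C_c^\infty(U)$ equals $1$ on $\overline B_4$. The term with index $j\in\mathbb Z^{2d}$ contributes at most $C\varepsilon_n\|K\|_{C^{2n+2d+1}}(1+|j|)^{-2d-1}$, and these bounds are summable.

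(b) Put $k_\xi(z)=\int K(y+z,y)e^{-i\xi\cdot y}dy$. The integral operator with kernel $K$ is
$$
Kf=(2\pi)^{-d}\int k_\xi*(e^{i\xi\cdot}f)\,d\xi .
$$
For $|\xi'|\ge1$, split the Fourier integral of $k_\xi$ smoothly at $|z|=1/|\xi'|$, and integrate by parts $d$ times in the outer part. Since $d\ge2$, (4.1) gives, for every $j$,
$$
|\widehat{k_\xi}(\xi')|\le C_j(1+|\xi|)^{-j}(1+|\xi'|)^{1-d}.
$$
For $|\xi'|<1$ this follows by direct integration. Multiplication by $e^{i\xi\cdot y}$ has norm $O((1+|\xi|)^s)$ on $H^s$. Thus $K$ maps $H^s(U)$ boundedly into $H_0^{s+d-1}(U)$, and its singular values as a map into $H_0^s(U)$ are $O(j^{-(d-1)/d})$.

The operator $S:H_0^s(U)\to H^s(U)$ has rank at most $M$ and norm at most $C_S$. By (2.3), $\tau(K)=\operatorname{tr}(SK)$. Therefore
$$
|\tau(K)|\le CC_S\sum_{j\le M}j^{-(d-1)/d}\le CC_SM^{1/d}.\qquad\blacksquare
$$

For $j\ge1$, let $\mathcal K_j$ be the space of kernels with compact support in $\overline B_4\times B_{1/4}$ that satisfy
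$$
K(y+\varrho\omega,y)=|\varrho|\varrho^{j-1}b(y,\varrho,\omega)\qquad\text{for all }\varrho\in\mathbb R,\ \omega\in\mathbb S^{d-1},
$$
with $b$ smooth. We call $b(y,0,\omega)$ the leading coefficient. Replacing $(\varrho,\omega)$ by $(-\varrho,-\omega)$ shows that it has parity $(-1)^{j-1}$ in $\omega$. If it vanishes, then $K\in\mathcal K_{j+1}$. Derivatives of $K$ of order $i$ are $O(|x-y|^{j-i})$, so $\mathcal K_j\subset C^{j-1}$.

**Lemma 4.4 (Trace deficit).** There is a kernel $T=T_0+T_1$, with $T_0\in C_c^\infty(B_{1/4}\times B_{1/4})$ and $T_1\in\mathcal K_1$, such that every operator (2.3) satisfies
$$
\int T(y,y)\,dy-\tau(T)\gtrsim h .
$$

**Proof.** Let $\sigma=\ell+(d+1)/2$, and define $\kappa$ by $\widehat\kappa(\xi)=(1+|\xi|^2)^{-\sigma}$. This Bessel kernel is a multiple of $|z|^{\ell+1/2}K_{\ell+1/2}(|z|)$. The series for the modified Bessel function gives $\kappa=\kappa_0+|z|^{2\ell+1}\kappa_1$ with $\kappa_0,\kappa_1$ smooth. Choose a real $\chi\in C_c^\infty(B_{1/4})$ that equals $1$ near $0$, and set
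$$
A(x,y)=\chi(x)\kappa(x-y)\chi(y),\qquad T(x,y)=(\mathcal G^*\mathcal G)_yA(x,y).
$$
A derivative of $|z|^{2\ell+1}$ of order $i\le2\ell$, evaluated at $z=\varrho\omega$, is $|\varrho|\varrho^{2\ell-i}$ times a smooth function of $\omega$. This gives the decomposition of $T$.

Put $e_\xi=\chi e^{i\xi\cdot x}$, so that $A(x,y)=(2\pi)^{-d}\int\widehat\kappa(\xi)e_\xi(x)\overline{e_\xi(y)}\,d\xi$. The operator $B=\mathcal GA\mathcal G^*$ on $L^2(D)$ is then nonnegative, and
$$
\operatorname{tr}B=(2\pi)^{-d}\int\widehat\kappa(\xi)\|\mathcal Ge_\xi\|_{0,D}^2\,d\xi=\int T(y,y)\,dy<\infty .
$$
Integration by parts in (2.3) gives
$$
\tau(T)=\sum_j\langle B\mathcal G\phi_j,\mathcal G\phi_j\rangle=\operatorname{tr}(\Pi B),\qquad \Pi=\sum_j\mathcal G\phi_j\otimes\mathcal G\phi_j .
$$
Because $q\ge0$, the Gram matrix of the functions $\mathcal G\phi_j$ is at most the identity. Hence $0\le\Pi\le I$, and $\Pi$ has rank at most $M$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $B$, it follows that
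$$
\int T(y,y)\,dy-\tau(T)\ge\sum_{j>M}\mu_j\ge M\mu_{2M}. \tag{4.2}
$$

To bound the eigenvalues, take a small closed cube about $0$ on which $\chi=1$ and the principal part of $\mathcal G$ is nonzero. Divide it into $J^d$ equal cubes, and place in each a rescaled copy of one nonzero smooth bump. A nonzero operator with constant coefficients cannot annihilate this bump. By freezing the coefficients and using the disjoint supports, every $g$ in the span of the copies satisfies, for large $J$,
$$
\|\mathcal Gg\|_{0,D}\gtrsim J^\ell\|g\|_{0,D},\qquad \|g\|_{\sigma,\mathbb R^d}\lesssim J^\sigma\|g\|_{0,D}.
$$
For $f=\mathcal Gg\ne0$ we have $\langle\mathcal G^*f,g\rangle=\|f\|_{0,D}^2$, and therefore
$$
\langle Bf,f\rangle=\|\mathcal G^*f\|_{-\sigma,\mathbb R^d}^2\ge\frac{\|f\|_{0,D}^4}{\|g\|_{\sigma,\mathbb R^d}^2}\gtrsim J^{-d-1}\|f\|_{0,D}^2 .
$$
These functions $f$ span a space of dimension $J^d$. The min–max principle gives $\mu_j\gtrsim j^{-1-1/d}$, and (4.2) completes the proof. $\blacksquare$

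### 4.2 Averages over Interfaces

Set $N=2n+2d+2$, and choose $\zeta\in C_c^\infty(B_{1/2})$ with $\zeta=1$ on $B_{1/4}$. Consider the functions
$$
p(x)=a_0+a\cdot x-|x|^2+\zeta(x)Q(x),
$$
where $Q$ is a polynomial of degree at most $N$. We identify $p$ with $(a_0,a,Q)$ and write $dp=da_0\,da\,dQ$. Let $\mathcal O$ be the bounded open set of parameters for which
$$
p=r_0^2-|x-x_0|^2+\zeta Q,\qquad |x_0|<2,\quad |r_0-1|<\epsilon_0,\quad \|Q\|<\epsilon_0 .
$$
Fix $\epsilon_0<1/16$ so small that $\nabla^2p\le-I$ and $\max p\ge3/4$ for all $p\in\mathcal O$. For $|t|\le1/2$, the surfaces $\{p=t\}$ then lie in $B_4$, and $|\nabla p|$ is uniformly bounded below on them. Our test family is
$$
\mathcal F=\{\Omega_p=\{p>0\}:p\in\mathcal O\}.
$$
It consists of uniformly smooth and uniformly convex perturbations of balls, and it does not depend on the method. We write $v_p=v_{\Omega_p}$.

A *weight* is a smooth function $W(p,y,t)$, $|t|\le1/2$, that vanishes for $p$ outside a compact subset of $\mathcal O$. Let $\sigma_{p,t}$ be surface measure on $\{p=t\}$ divided by $|\nabla p|$, and define
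$$
\Phi_W(t)=\int_{\mathcal O}\int W(p,y,t)\,v_p(y)\,d\sigma_{p,t}(y)\,dp .
$$
Given $(a,Q,y)$, let $p_y$ be the function whose constant $a_0$ is chosen so that $p_y(y)=0$. For continuous $Y$ with the support property of a weight, the coarea formula at fixed $(a,Q)$ gives
$$
\iint Y(p,y)\,d\sigma_{p,t}(y)\,dp=\iiint Y(p_y+t,y)\,da\,dQ\,dy. \tag{4.3}
$$
Consequently $\Phi_W(t)=\tau(K_{W,t})$, where
$$
K_{W,t}(x,y)=\iint W(p_y+t,y,t)\,1_{\{p_y(x)+t>0\}}\,da\,dQ. \tag{4.4}
$$
This kernel is supported in $\overline B_4\times\overline B_4$.

**Lemma 4.5 (Averaged inverse inequality).** For every weight $W$, the kernel $K_{W,t}$ is smooth off the diagonal. Under Assumption 4.2,
$$
|\Phi_W(t)-\Phi_W(0)|\le C_WC_S|t|/h .
$$

**Proof.** We have $p_y(y+\varrho\omega)=\varrho\,(a\cdot\omega+e)$, where
$$
e(Q,y,\varrho,\omega)=-2y\cdot\omega-\varrho+\int_0^1\omega\cdot\nabla(\zeta Q)(y+t'\varrho\omega)\,dt' .
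$$
The function $e$ is smooth and changes sign under $(\varrho,\omega)\mapsto(-\varrho,-\omega)$. Define
$$
\Psi(y,\varrho,\omega,t,\lambda)=\iint W(p_y+t,y,t)\,1_{\{a\cdot\omega+e+\lambda>0\}}\,da\,dQ .
$$
Translate $a$ by $(e+\lambda)\omega$, and apply a rotation that depends smoothly on $\omega$ locally. The integral becomes that of a smooth compactly supported function over a fixed half-space. Thus $\Psi$ is smooth. For bounded $\varrho$, we also have $\partial_\lambda\Psi=0$ when $|\lambda|$ is large.

For $z\ne0$,
$$
K_{W,t}(y+z,y)=\Psi(y,|z|,z/|z|,t,t/|z|),\qquad \partial_tK_{W,t}=\partial_t\Psi+|z|^{-1}\partial_\lambda\Psi .
$$
A derivative in $z$ acts on these expressions as $|z|^{-1}$ times a combination, with smooth coefficients, of $\varrho\partial_\varrho$, angular derivatives and $\lambda\partial_\lambda$. Repeated application of the latter operators to any derivative of $\Psi$ gives bounded functions. Hence $\partial_tK_{W,t}$ satisfies (4.1) uniformly in $t$. Apply Lemma 4.3(b) and integrate in $t$. $\blacksquare$

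The next lemma uses the Funk transform, which sends $f\in C^\infty(\mathbb S^{d-1})$ to its means over the subspheres $\mathbb S^{d-1}\cap\omega^\perp$. On smooth even functions it is a continuous bijection with continuous inverse ([12]). For $d=2$ it is simply rotation by $\pi/2$.

**Lemma 4.6 (Representation by interfaces).** For every $T_1\in\mathcal K_1$ there is a weight $W(p,y)$ such that

(i) $\int W(p,y)\,d\sigma_{p,0}(y)=0$ for every $p\in\mathcal O$;

(ii) $K_{W,0}-T_1$ belongs to $C^{N-1}$ and vanishes on the diagonal.

**Proof.** *Step 1: one leading coefficient.* Let $1\le j\le N-1$, let $|\alpha|=j+1$, and put $Q_y(x)=(x-y)^\alpha$. Let $f(y,\nu)$ be smooth, even in $\nu\in\mathbb S^{d-1}$, and compactly supported in $y\in B_{1/4}$. With $g=\nabla p_y(y)=a-2y+\nabla Q(y)$, set
$$
Z(a,Q,y)=f(y,g/|g|)\,\beta(|g|,Q),
$$
where $\beta\ge0$ is a nonzero smooth bump near $(2,0)$. When $|g|=2$ and $Q=0$, the set $\{p_y>0\}$ is a unit ball centered in $B_{5/4}$. So if the support of $\beta$ is small, then $p_y$ stays in a compact subset of $\mathcal O$ on the support of $Z$.

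Define
$$
W(p_y,y)=\frac d{d\epsilon}\Big|_{\epsilon=0}Z(a,Q-\epsilon Q_y,y), \tag{4.5}
$$
and extend it off the hypersurface $\{p(y)=0\}$ to a weight. Since $Q_y(y)=0$, moving $Q$ in the direction $Q_y$ does not change the constant $a_0$ of $p_y$. A translation in $Q$ therefore gives
$$
K_{W,0}(x,y)=\frac d{d\epsilon}\Big|_{\epsilon=0}\iint Z\,1_{\{p_y(x)+\epsilon\zeta(x)(x-y)^\alpha>0\}}\,da\,dQ .
$$
For $x=y+\varrho\omega$ with $\varrho>0$, this equals
$$
\zeta(x)\,|\varrho|\varrho^{j-1}\omega^\alpha J(y,\varrho,\omega),\qquad
J=\int\!\!\int_{\{a\cdot\omega+e=0\}}Z\,d\mathcal H^{d-1}(a)\,dQ .
$$
The function $J$ is smooth and is unchanged under $(\varrho,\omega)\mapsto(-\varrho,-\omega)$. The formula thus holds for all real $\varrho$, and $K_{W,0}\in\mathcal K_j$.

At $\varrho=0$ the hyperplane is $\{g\cdot\omega=0\}$, so $J(y,0,\cdot)$ is a fixed positive multiple of the Funk transform of $f(y,\cdot)$. We can therefore obtain as leading coefficient $\omega^\alpha$ times any smooth function that is even in $\omega$ and compactly supported in $y\in B_{1/4}$.

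*Step 2: induction on the order.* If $b_0$ is the leading coefficient of a kernel in $\mathcal K_j$, then
$$
b_0=\sum_{|\alpha|=j+1}\omega^\alpha\Bigl[\frac{(j+1)!}{\alpha!}\,\omega^\alpha b_0\Bigr],
$$
and each bracket is even in $\omega$. By Step 1, a finite sum of weights (4.5) matches $b_0$ and leaves a remainder in $\mathcal K_{j+1}$. Starting from $T_1$, we obtain a finite sum $W_1$ of weights (4.5) with $K_{W_1,0}-T_1\in\mathcal K_N$. Thus $W_1$ satisfies (ii).

*Step 3: removing the means.* Put $\overline W(p)=\int W_1\,d\sigma_{p,0}$. Let $Y(a_0,a)$ be smooth and apply (4.3) to $YW_1$. Each term (4.5) is a derivative in a direction along which $Y$ is constant, so $\int Y\overline W\,dp=0$. Hence
$$
\int\overline W(a_0,a,Q)\,dQ=0\qquad\text{for all }(a_0,a). \tag{4.6}
$$
Choose a smooth $\zeta_1\ge0$ that vanishes on $B_{3/4}$ and equals $1$ outside $B_{7/8}$. The number $\int\zeta_1\,d\sigma_{p,0}$ is positive and does not depend on $Q$. Set
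$$
W_2(p,y)=\overline W(p)\,\zeta_1(y)\Big/\int\zeta_1\,d\sigma_{p,0}.
$$
Then $W=W_1-W_2$ satisfies (i).

The kernel $K_{W_2,0}$ vanishes for $|y|<3/4$. If $|y|\ge3/4$ and $|x|\ge1/2$, then neither the constant $a_0$ of $p_y$ nor the value $p_y(x)$ depends on $Q$, and the kernel vanishes by (4.6). It is therefore supported away from the diagonal, and it is smooth by Lemma 4.5. So $W$ also satisfies (ii). $\blacksquare$

### 4.3 The Order Barrier

The first theorem says that the preliminary solution varies along the true interface. It does not need stability.

**Theorem 4.7 (Variation along the interface).** There is $c_0>0$ such that every operator (2.3) with $\varepsilon_n\le c_0h$ satisfies
$$
\int_{\mathcal O}\ \inf_{\theta\in\mathbb R}\int_{\partial\Omega_p}|v_p-\theta|\,d\mathcal H^{d-1}\,dp\gtrsim h .
$$

**Proof.** Take $T=T_0+T_1$ from Lemma 4.4 and $W$ from Lemma 4.6. The kernel $K_{W,0}-T$ is of class $C^{2n+2d+1}$ and equals $-T(y,y)$ on the diagonal. Lemmas 4.3(a) and 4.4 give
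$$
\Phi_W(0)=\tau(T)+\tau(K_{W,0}-T)\le\tau(T)-\int T(y,y)\,dy+C\varepsilon_n\le-2c_1h+C\varepsilon_n
$$
for some $c_1>0$. With $c_0=c_1/C$, we obtain
$$
\Phi_W(0)\le-c_1h. \tag{4.7}
$$
By Lemma 4.6(i), the inner integral in $\Phi_W(0)$ is unchanged if a constant is subtracted from $v_p$. Since $W/|\nabla p|$ is bounded on the interfaces, the claim follows. $\blacksquare$

**Theorem 4.8 (Second-order barrier).** Let $d\ge2$, and let $S$ be the least-squares operator (2.3) of any trial space of dimension at most $M$ and any penalty $q$. Under Assumptions 4.1 and 4.2,
$$
\sup_{\Omega\in\mathcal F}\delta_*(v_\Omega,\Omega)\ge\frac{c}{C_S}\,M^{-2/d}.
$$

**Proof.** Let $W$ be the weight in (4.7), and define two further weights by
$$
\widetilde W(p,y,t)=W(p,y)-\frac{\int W\,d\sigma_{p,t}}{\int d\sigma_{p,t}},\qquad
E(p,y,t)=\frac{\Upsilon(p)}{\int d\sigma_{p,t}} .
$$
Here $\Upsilon\in C_c^\infty(\mathcal O)$ is nonnegative and so large on the support of $W$ that $|\widetilde W|\le E$ for $y\in B_4$. Both $E$ and $E+\widetilde W$ are then nonnegative on $\{p=t\}$ and have mass $\Upsilon(p)$ for $\sigma_{p,t}$. Also $\widetilde W=W$ at $t=0$.

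Let $C_1$ bound $|\nabla p|$ on $U$ for all $p\in\mathcal O$. Suppose that the supremum in the theorem is less than $t/C_1$ for some $t\in(0,1/2]$. The surfaces $\{p=\pm t\}$ are at distance at least $t/C_1$ from $\partial\Omega_p$. Hence for each $p$ there is $\theta_p$ with $v_p>\theta_p$ on $\{p=t\}$ and $v_p\le\theta_p$ on $\{p=-t\}$. It follows that
$$
\int(E+\widetilde W)\,v_p\,d\sigma_{p,t}\ge\Upsilon(p)\theta_p\ge\int E\,v_p\,d\sigma_{p,-t},
$$
where the weights are evaluated at $t$ on the left and at $-t$ on the right. Integration over $p$ gives
$$
0\le\Phi_{\widetilde W}(t)+\Phi_E(t)-\Phi_E(-t). \tag{4.8}
$$
By Lemma 4.5 and (4.7), the right side is at most $-c_1h+CC_St/h$. Thus $t\gtrsim h^2/C_S$ for every such $t$, which proves the bound. If no such $t$ exists, the supremum is at least $1/(2C_1)$ and the bound holds as well. $\blacksquare$

**Remark.** Inequality (4.8) is preserved under uniform limits of the preliminary solutions. With a smaller constant, the theorem therefore also holds at fixed $\mathcal N$ for sufficiently thin mollifications of $1_\Omega$, and for their discretizations on sufficiently fine uniform collocation grids.

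Under derivative bounds, we can also treat several thresholds and the error after refitting.

**Corollary 4.9 (Error of the split solution).** Let Assumption 4.1 hold, and fix an integer $k\ge1$. Suppose that $|v_\Omega|\le C_0$ and $|\nabla v_\Omega|\le L$ on $U$ for all $\Omega\in\mathcal F$, with $L\ge1$. Then some $\Omega\in\mathcal F$ has the following properties, with constants that also depend on $k$ and $C_0$.

(i) For any $R-1$ thresholds, some point of $\partial\Omega$ is at distance $\gtrsim h/(RL)$ from all the corresponding level sets of $v_\Omega$.

(ii) For every $\theta$ and all $w_\pm\in C^k(U)$ with $|\nabla^kw_\pm|\le L^k$,
$$
\bigl\|1_\Omega-w_+1_{\{v_\Omega>\theta\}}-w_-1_{\{v_\Omega\le\theta\}}\bigr\|_{0,U}\gtrsim(h/L)^{1/2}.
$$

**Proof.** By Theorem 4.7, choose $\Omega$ with $\int_{\partial\Omega}|v_\Omega-\theta|\gtrsim h$ for all $\theta$. Since $\partial\Omega$ is connected, $v_\Omega(\partial\Omega)$ is an interval of length $\gtrsim h$. It contains a value at distance $\gtrsim h/R$ from all the thresholds. This proves (i).

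For (ii), we may assume $|\theta|\le2C_0$, since other thresholds produce no new partitions of $U$. For $y\in\partial\Omega$, put $l(y)=c_2|v_\Omega(y)-\theta|/L$ with a small $c_2\in(0,1)$. The normal segment of half-length $l(y)$ centered at $y$ lies in one subdomain. On this segment, the corresponding function $w_\pm$ differs from a polynomial of degree less than $k$ by at most $(3C_0c_2)^k$.

A unit step has positive distance in $L^2(-1,1)$ from the polynomials of degree less than $k$. For small $c_2$, the squared error on the segment is therefore $\gtrsim l(y)$. Integration in tubular coordinates bounds the total squared error below by a multiple of $\int_{\partial\Omega}l\gtrsim h/L$. $\blacksquare$

**Remark.** Suppose that $\rho$ has bounded derivatives and that all three networks in (ii) have inner weights bounded by $r\ge1$ and output weights of $\ell^1$ norm at most $C_N\ge1$, as in the analysis of [5]. If $|v_\Omega|\le C_0$, the Landau–Kolmogorov inequality permits $L\simeq rC_N^{1/k}$. When $r\lesssim M^{1/d}$ and $C_N$ grows polynomially in $M$, the worst-case $L^2$ error is thus at least $c_\epsilon M^{-1/d-\epsilon}$ for every $\epsilon>0$.

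### 4.4 Error of Filtered Splitting

**Lemma 4.10.** Let $\Omega\Subset U$ have smooth boundary, and let $k\ge0$ and $0<H\le1$. If $|w-F_H^{[k]}*1_\Omega|\le C_2H^{2k+1}$ on $U$, then
$$
\delta_{1/2}(w,\Omega)\le CH^{2k+2}.
$$
The constant depends on the filter, $C_2$ and $\Omega$, and it is uniform over $\Omega\in\mathcal F$.

**Proof.** We may assume that $H$ is small. Write $\Omega=\{p>0\}$ with a smooth defining function, and fix $y\in\partial\Omega$. Let $f(\varrho)$ be the normalized measure of $\{\omega\in\mathbb S^{d-1}:p(y+\varrho\omega)/\varrho>0\}$. At $\varrho=0$ the quotient equals $\nabla p(y)\cdot\omega$, for which $0$ is a regular value. Thus $f$ is smooth near $0$, and $f(-\varrho)=1-f(\varrho)$ there. The Taylor expansion of $f-1/2$ has only odd powers, so (3.1) gives
$$
F_H^{[k]}*1_\Omega(y)=\int F^{[k]}(z)f(H|z|)\,dz=\tfrac12+O(H^{2k+1}).
$$

Let $\nu$ be the inner normal at $y$, and write
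$$
F_H^{[k]}*1_\Omega(y+t\nu)=\tfrac12+P^{[k]}(t/H)+X(t).
$$
Near $y$, the sets $\Omega$ and its tangent half-space differ only where $|z\cdot\nu|\le C|z'|^2$, with $z=x-y$ and $z'$ its tangential part. The rapid decay of the filter then gives $|X|\lesssim H$ and $|X'|\lesssim1$ for $|t|\le t_0$, with $t_0>0$ fixed. Hence $|X(t)|\lesssim H^{2k+1}+\min\{|t|,H\}$. By (3.2),
$$
\operatorname{sign}(t)\bigl(w(y+t\nu)-\tfrac12\bigr)\ge c\min\{|t|/H,1\}-CH^{2k+1}.
$$
This is positive for $C'H^{2k+2}\le|t|\le t_0$. At distance greater than $t_0$ from the interface, $|w-1_\Omega|\lesssim H$, so those points are also classified correctly. $\blacksquare$

## 5 Examples

The examples below are analytical. They show that the bounds are sharp and that the assumptions hold for standard networks.

**Example 1 (A sine network that attains the barrier).** Let $D=(0,1)^d$ and $\mathcal G=I$ or $\mathcal G=-\Delta$. For multi-indices $j$ with positive entries, put
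$$
e_j=2^{d/2}\prod_i\sin(\pi j_ix_i),\qquad m_j=m(\pi h|j|).
$$
Let $\mathcal N$ be spanned by the $e_j$ with $m_j>0$. There are at most $M/\pi^d$ of them, and each is a sum of $2^{d-1}$ sine neurons, so fewer than $M$ neurons are used. They vanish on $\partial D$. Choose
$$
q(v)=\sum_{m_j>0}(m_j^{-1}-1)\|\mathcal Ge_j\|_{0,D}^2\langle v,e_j\rangle^2 .
$$
Then $Su=\sum_jm_j\langle u,e_j\rangle e_j$. Assumption 4.2 holds with $s=0$ and $C_S=1$. Since $1-m_j\le(2\pi h|j|)^2$, we have $\varepsilon_n\lesssim h^2$ for $n\ge1$, and Assumption 4.1 holds for large $M$.

The function $Su$ is the convolution of $F_h$ with the odd periodic extension of $u$. On $U$ it differs from $F_h*u$ by less than any power of $h$. Theorem 4.8 and Lemma 4.10 with $k=0$ give, for large $M$,
$$
\sup_{\Omega\in\mathcal F}\delta_*(v_\Omega,\Omega)\simeq\sup_{\Omega\in\mathcal F}\delta_{1/2}(v_\Omega,\Omega)\simeq M^{-2/d}.
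$$
Moreover, $|v_\Omega|\lesssim1$ and $|\nabla v_\Omega|\lesssim1/h$. The choice $w_+=1$, $w_-=0$, $\theta=1/2$ has $L^2$ error $O(h)$, which matches Corollary 4.9(ii).

Now multiply the computed coefficient of $e_j$ by $\widehat{F^{[k]}}(2\pi hj)$. This factor vanishes unless $m_j=1$. On $U$ the result is therefore $F^{[k]}_{2h}*1_\Omega$, up to less than any power of $h$. By Lemma 4.10, the same neurons with rescaled output weights locate the interface to $O(M^{-(2k+2)/d})$.

**Remark (Consistency is necessary).** Since $m$ is nonincreasing and $\sum_{i\ge1}|\lambda_i|<\lambda_0$, we have $\widehat{F^{[k]}}\ge0$. Repeat the construction with $m_j=\widehat{F^{[k]}}(\pi hj)/\mu$, where $\mu=\max\widehat{F^{[k]}}$. This is a stable penalized least-squares method, and its cut at the level $1/(2\mu)$ has error $O(h^{2k+2})$. So Theorem 4.8 fails without Assumption 4.1. On smooth solutions, this method converges to $u/\mu$.

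**Example 2 (Uniformly sampled tanh and Gaussian networks).** Let $D$ be convex, and let $\rho(t)=\tanh t$ or $\rho(t)=e^{-t^2/2}$. In (2.1), draw the parameters independently and uniformly from $[-r,r]^{d+1}$, where $r=M^\gamma$ and $0<\gamma<1/(d+1)$. Consider either $\mathcal G=I$ with $q=0$, or $\mathcal G=-\Delta$ with $q(v)=\eta\|v\|_{0,\partial D}^2$ and fixed $\eta>0$. Constants may now also depend on $D,\rho,\gamma,\eta$.

We claim that, for large $M$ and with probability at least $1-C\exp(-M^c)$,
$$
\sup_{\Omega\in\mathcal F}\delta_*(v_\Omega,\Omega)\gtrsim M^{-2/d}. \tag{5.1}
$$
On the same event, if $\mathcal G=I$, then for every $k$,
$$
\sup_{\Omega\in\mathcal F}\delta_{1/2}\bigl(F_H^{[k]}*(\zeta_0v_\Omega),\Omega\bigr)\le C_kM^{-\gamma(k+1)},\qquad H=r^{-1/2}. \tag{5.2}
$$
Here $\zeta_0\in C_c^\infty(U)$ equals $1$ on all sets of $\mathcal F$.

**Proof.** Choose $\gamma'>0$ with $\gamma+\gamma'<1/(d+1)$, and put $\lambda=M^{-\gamma'}$. Partition the box into equal cubes whose diameter is comparable to $\lambda$ and at most $\lambda$. By a union bound, every cube contains a sample with the stated probability. On this event we show that
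$$
\inf_{v\in\mathcal N}\|\varphi-v\|_{C^2(\overline D)}\le C_nr^{d+2-n}\|\varphi\|_{C^n} \tag{5.3}
$$
for every $n>d+2$ and every smooth $\varphi$ supported in a fixed ball containing $\overline D$.

The function $\rho'$ is a Schwartz function with $\widehat{\rho'}(1)\ne0$. Fourier inversion gives the representation used in [5],
$$
\varphi(x)=\frac1{(2\pi)^d\,\widehat{\rho'}(1)}\iint\widehat\varphi(w)e^{-ib}\rho'(w\cdot x+b)\,db\,dw .
$$
Restrict it to $|b|\le r/2$ and $|w|\le c_Dr$, where $c_D\le1/2$ is chosen so that $|w\cdot x|\le r/4$ on $D$. Since $|\widehat\varphi(w)|\lesssim(1+|w|)^{-n}\|\varphi\|_{C^n}$, the truncation error obeys the bound in (5.3). The remaining density has total mass $O(r\|\varphi\|_{C^n})$.

Fix a degree $j$ and interpolation nodes $\xi_i\in\mathbb R^{d+1}$ that remain unisolvent for this degree when each moves by at most $1$. For $(w,b)$ in the truncated region, choose samples within distance $\lambda$ of the points $(w,b)+\lambda\xi_i$. Interpolate the neuron, as a function of its parameters, at these samples, and differentiate the interpolant in $b$ at $(w,b)$. The result lies in $\mathcal N$ and differs from $\rho'(w\cdot x+b)$ by $O(r^2\lambda^j)$ in $C^2(\overline D)$. Integrating, taking real parts and choosing $j$ large proves (5.3) for $M\ge M_0(n)$. Enlarging $C_n$ covers the remaining $M$.

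For $\mathcal G=I$, the operator $S$ is the $L^2$ projection, so it is stable with $s=0$. For the Poisson equation, $S$ is the orthogonal projection in the graph norm, and
$$
\|v\|_{2,U}\lesssim\|\Delta v\|_{0,D}+\|v\|_{0,\partial D}.
$$
To see this, solve $-\Delta\psi=v$ with $\psi\in H^2(D)\cap H_0^1(D)$, which is possible by convexity. Green's formula bounds $\|v\|_{0,D}$ by the right side, and interior regularity gives the rest. So stability holds with $s=2$.

In both cases (5.3) yields $\varepsilon_n\lesssim r^{d+2-n}$, which is $o(h)$ for large $n$. Theorem 4.8, with the family $\mathcal F$ for this $n$, gives (5.1).

For (5.2) we use duality, as in Bramble–Schatz post-processing ([1]). Put $\varphi_x=\zeta_0F_H^{[k]}(x-\cdot)$. Since $S$ is self-adjoint, (5.3) with any index $n'>d+2$ gives
$$
\bigl|F_H^{[k]}*(\zeta_0v_\Omega-1_\Omega)(x)\bigr|=|\langle1_\Omega,S\varphi_x-\varphi_x\rangle|\lesssim r^{d+2-n'}H^{-d-n'}=H^{n'-3d-4}.
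$$
Take $n'=3d+2k+5$ and apply Lemma 4.10. $\blacksquare$

**Example 3 (Advection–reaction with discontinuous inflow).** This is a higher-dimensional version of the equation on which splitting is first tested in [5]. Let $d\ge3$, $D=D'\times(0,1)$ and $\mathcal G=\partial_d+1$. The inflow condition on $\Gamma=D'\times\{0\}$ is imposed with an $L^2$ penalty $\eta\ge1$. We consider the solutions $(\mathcal Eg)(x',x_d)=g(x')$, where $g$ is supported in a ball $U\Subset D'$. Their loss is finite even for $g=1_\Omega$.

Suppose that the minimal loss is at most $c_0(1+\eta)M^{-1/(d-1)}$ for all $g\in C_c^\infty(U)$ with $\|g\|_{C^n}\le1$. By (5.3), this holds with high probability for the networks of Example 2 when $n$ and $M$ are large. Then, for some smooth convex $\Omega\Subset U$ and the solution $\mathcal E1_\Omega$, every threshold misclassifies a point of $U\times[0,1]$ at distance at least $cM^{-2/(d-1)}$ from the interface.

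**Proof.** Let $\mathfrak a$ be the graph inner product of the loss, and let $\mathcal P$ be the $\mathfrak a$-orthogonal projection onto $\mathcal N$. Integration in $x_d$ gives
$$
\mathfrak a(\mathcal Eg,v)=(1+\eta)\langle g,\mathcal Av\rangle,\qquad
\mathcal Av=\frac{v(\cdot,1)+(\eta-1)v(\cdot,0)+\int_0^1v\,dx_d}{1+\eta}.
$$
Since $\mathcal A\mathcal E=I$, the operator $S'=\mathcal A\mathcal P\mathcal E$ on $L^2(D')$ is self-adjoint and satisfies $0\le S'\le I$. It has smooth range and rank at most $M$. If $(\mu_j,e_j)$ are its nonzero eigenpairs, then $S'$ is the operator (2.3) for function fitting with $q(v)=\sum_j(\mu_j^{-1}-1)\langle v,e_j\rangle^2$. It is stable, and it is consistent because
$$
(1+\eta)\langle g-S'g,\psi\rangle=\mathfrak a\bigl((I-\mathcal P)\mathcal Eg,(I-\mathcal P)\mathcal E\psi\bigr).
$$
Apply Theorem 4.8 in dimension $d-1$. The value $\mathcal Av(x')$ is a convex average of $v$ along the characteristic through $x'$. So if $\mathcal Av$ misclassifies $x'$, then $v$ misclassifies a point of that characteristic. $\blacksquare$

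## 6 Summary

For linear equations in dimension $d\ge2$, a stable and consistent least-squares method on a fixed trial space cannot locate all smooth convex interfaces by a level set to better than order $M^{-2/d}$. A penalized sine network attains this order. Within this class of methods, no change of activation, sampling distribution, depth or quadratic penalty improves it. For the sine network, and for function fitting with the random networks of Example 2, filtering before the cut gives any algebraic order.

Several cases are not covered. The proof uses the linearity of $S$, so it does not apply to nonlinear equations, to an active $\ell^1$ constraint on the output weights, or to trial spaces adapted to the solution by frequency-based initialization or by neuron or layer growth. We have not shown that an unregularized random network attains the second order. Finally, the $L^2$ bound requires derivative estimates, and the best possible order for the misclassified volume without them remains open.

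## References

[1] J. H. Bramble and A. H. Schatz, Higher order local accuracy by averaging in the finite element method, *Math. Comp.* 31 (1977), 94–111.

[2] C. Chen and C. Li, Recovery of switching sets from neural approximations of nonsmooth PDEs, arXiv:2612.21175.

[3] A. Cohen, M. Dolbeault, O. Mula and A. Somacal, Nonlinear approximation spaces for inverse problems, arXiv:2209.09314.

[4] A. Cohen, O. Mula and A. Somacal, High order recovery of geometric interfaces from cell-average data, arXiv:2402.00946.

[5] H. Dang, F. Wang and S. Jiang, Adaptive-growth randomized neural networks for PDEs: algorithms and numerical analysis, arXiv:2408.17225.

[6] S. Esedoḡlu and F. Otto, Threshold dynamics for networks with arbitrary surface tensions, *Comm. Pure Appl. Math.* 68 (2015), 808–864.

[7] S. Esedoḡlu, S. J. Ruuth and R. Tsai, Threshold dynamics for high order geometric motions, *Interfaces Free Bound.* 10 (2008), 263–282.

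[8] R. Grzhibovskis and A. Heintz, A convolution thresholding scheme for the Willmore flow, *Interfaces Free Bound.* 10 (2008), 139–153.

[9] J. Hu and S. Wu, Error analysis for solving elliptic interface problems with randomized neural networks, arXiv:2609.26534.

[10] P. R. S. Mendonça et al., Bias in the localization of curved edges, *European Conference on Computer Vision*, 2004.

[11] B. Merriman, J. K. Bence and S. J. Osher, Motion of multiple junctions: a level set approach, *J. Comput. Phys.* 112 (1994), 334–363.

[12] B. Rubin, *Introduction to Radon Transforms*, Cambridge University Press, 2015.

[13] J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024), 481–537.
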